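# The Worst-Case Rate of Greedy Unweighted Bilevel Coresets for Ridge Regression Is Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Bilevel coresets* are often built by repeatedly adding, with weight one, the point that most reduces the loss on the full dataset. The reduction is either estimated by influence functions or computed exactly. We determine the worst-case rate of both rules for ridge regression with bounded features and labels, measured against predictors of unit norm. For regularization $\lambda=m^a$ with $1/2<a<1$ and datasets of at least $m\log m$ points, the excess loss after $m$ selections is $\Theta(1/\log m)$. Uniform sampling converges polynomially in the same setting. The lower bound holds for all $\lambda\ge1$ on a single dataset of dimension $O(\log m)$. A lower bound of $\Omega(1/\log^2m)$ holds already in the *plane*.

## 1 Introduction

Selecting training data carefully is worthwhile only if it improves on selecting it at random. Borsos, Mutný and Krause [1] formulate the selection as a bilevel problem, in which a model is trained on a subset and judged by its loss on all the data. They grow the subset greedily along the implicit gradient, which amounts to adding the most *influential* point at each step.

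Their analysis gives an $O(1/m)$ rate when the weights are reoptimized and the objective is smooth and convex in them. For least squares, they prove convexity and weak submodularity of a surrogate, Bayesian V-optimal design, which does not depend on the observed labels. Their continual learning and streaming experiments, however, use *binary weights* and the *label-dependent* objective. We ask what rate this algorithm can guarantee. For ridge regression the answer is logarithmic, and exact marginal gains do not improve it.

**Contributions.** We consider features and labels of norm at most one and compete with predictors of norm at most one. All results cover both the influence rule and the exact greedy rule.

- We construct a *two-dimensional* dataset of size $O(m\log^8m)$ on which the excess loss stays $\Omega(1/\log^2m)$ for $m$ steps, for every $\lambda\ge1$. Almost all of this dataset consists of copies of one point, which is never selected.
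- We strengthen the bound to $\Omega(1/\log m)$ in dimension $O(\log m)$.
- We prove a dimension-free upper bound that needs no convexity in the weights. It matches the lower bound when $\lambda=m^a$ with $1/2<a<1$ and the dataset has at least $m\log m$ points.

## 2 Related Work

**Bilevel coresets.** The algorithm we study is the binary-weight variant of Algorithm 1 in [1]. The extended version [2] adds batch, exchange and elimination variants, and its convergence theorem also assumes convexity in the weights. Hanneke et al. [3] study the *best* subset and show that $2d$ weighted points recover the optimal least squares loss in dimension $d$.

**Influence functions.** Influence functions [4, 5] approximate the effect of a point to first order. Closest to our setting, Raj et al. [6] analyze the gain of greedy influence-based subsampling over random selection under regularity assumptions. Hu et al. [7] show that influence scores computed once can miss the most influential subset in linear regression, and that recomputing them repairs some failures. Our lower bounds allow scores that are both recomputed and exact.

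**Greedy methods and experimental design.** Weak submodularity gives approximation ratios for greedy design [8, 9], and Mussmann [10] studies the tightness of such guarantees for Bayesian linear regression. Those design objectives do not involve the labels. Our upper bound uses two standard devices from greedy approximation [11]: comparing the best atom with an average atom, and solving a quadratic recursion.

## 3 Greedy Selection with Binary Weights

### 3.1 Background: Scores and Marginal Gains

A dataset $\{(x_i,y_i)\}_{i=1}^n$ is *normalized* if $\|x_i\|\le1$ and $|y_i|\le1$. Repeated points are allowed. The features may lie in a Hilbert space, which covers kernel ridge regression. For $S\subseteq[n]$, the inner solution and the outer loss are

$$\theta_S=\arg\min_\theta\sum_{i\in S}(y_i-x_i^\top\theta)^2+\lambda\|\theta\|^2,\qquad L(\theta)=\frac1n\sum_{i=1}^n(y_i-x_i^\top\theta)^2 .$$

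The *excess loss* is $\mathcal E(S)=L(\theta_S)-\min_{\|\theta\|\le1}L(\theta)$. Write

$$r_k=y_k-x_k^\top\theta_S,\quad g=-\tfrac12\nabla L(\theta_S),\quad \Sigma=\tfrac12\nabla^2L,\quad H=\lambda I+\sum_{i\in S}x_ix_i^\top,\quad \ell_k=x_k^\top H^{-1}x_k .$$

By the Sherman–Morrison formula, adding point $k$ moves $\theta_S$ by $r_kH^{-1}x_k/(1+\ell_k)$ and raises the inner minimum by $r_k^2/(1+\ell_k)$. The *score* and the *marginal gain* of $k$ are

$$I_k=r_k\,x_k^\top H^{-1}g,\qquad M_k=L(\theta_S)-L(\theta_{S\cup\{k\}})=\frac{2I_k}{1+\ell_k}-\frac{r_k^2\|H^{-1}x_k\|_\Sigma^2}{(1+\ell_k)^2}.\tag{1}$$

The implicit gradient with respect to the weight of $k$ is $-2I_k$.

Starting from $S_0=\emptyset$, the **influence rule** adds an unselected point of largest $I_k$, and the **exact rule** adds one of largest $M_k$. Ties are broken arbitrarily. We write $S_t$ for the set after $t$ steps. Throughout, $m\ge2$, and $c,C$ are positive absolute constants.

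Our baseline is uniform sampling with replacement. Corollary 13.10 of [12], applied to the 2-smooth squared loss, states that for $\lambda\ge4$ and every $\theta$, a sample of size $m$ satisfies

$$\mathbb E\,L(\theta_S)\le(1+96/\lambda)\big(L(\theta)+\lambda\|\theta\|^2/m\big).$$

Its expected excess loss is therefore $O(1/\lambda+\lambda/m)$ on every normalized dataset.

### 3.2 Warm-up: A Trap in the Plane

**Theorem 1.** *For every $m$ there is a normalized dataset in $\mathbb R^2$ of size $n=\Theta(m\log^8m)$ such that, for every $\lambda\ge1$ and either rule,*

$$\mathcal E(S_t)\ge\frac{c}{\log^2m}\qquad\text{for all }t\le m .$$

*The same holds with probability at least $0.99$ if each step only considers a fresh uniform sample of at least $C\log^9m$ unselected points.*

The proof is in Appendix B. Up to scaling, and with $\eta\asymp1/\log m$, the dataset has three kinds of points:

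- The *bulk point* has norm of order $\eta$ and asks for $\theta_1+\eta\theta_2=2$. Its copies make up almost all the data.
- The *anchor* asks for $\theta_1=1$.
- The *pins* ask for $\theta_2=p\theta_1$, for slopes $p$ on a grid in $[0,1]$.

The bulk point slightly prefers a larger slope. After a short transient, the best pin is therefore about $\eta$ ahead of the current slope. The selected pins disagree with one another, so together they pull the model toward the origin. This keeps the anchor useful, and selecting the anchor in turn makes the next pin competitive.

At every step, the anchor or some pin beats the bulk point. Yet each doubling of the coreset advances the slope by only $O(\eta)$, so the process lasts $e^{\Omega(1/\eta)}$ steps.

### 3.3 The Optimal Lower Bound

With more coordinates, one logarithm can be removed.

**Theorem 2.** *For every $m$ there is a normalized dataset of dimension $O(\log m)$ and size $m^2\le n\le Cm^2\log^3m$ such that, for every $\lambda\ge1$ and either rule,*

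$$\mathcal E(S_t)\ge\frac{c}{\log m}\qquad\text{for all }t\le m .$$

Here the bulk point asks for a coordinate $\phi$ to equal $1$. There are also $N\asymp\log m$ *blocks*. Block $j$ has a private coordinate $\psi_j$ and two points, which ask for $\phi=\psi_j$ and $\psi_j=h_j$. The levels $h_j$ increase slowly and stay below $1/4$.

A block can raise $\phi$ only after $\psi_j$ has been fitted. The blocks have geometrically decreasing frequencies, so they are fitted one at a time, each before its predecessor becomes less useful than the bulk point. Each block must then outweigh all the earlier ones, which hold $\phi$ at lower levels. This multiplies the coreset size by a constant. Appendix C gives the proof.

### 3.4 Theoretical Guarantees

**Theorem 3.** *Let the dataset be normalized, $n\ge2m$ and $\lambda\ge\sqrt m$. For either rule, even if the first point is chosen arbitrarily,*

$$\mathcal E(S_m)\le\frac{32}{\log\frac{m+\lambda}{1+\lambda}}+\frac{3200\,m}{\lambda^2}+\frac{m^2}{n^2}.$$

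The proof in Appendix D uses the fact that the average score equals $g^\top H^{-1}g$, which is large whenever the excess loss is. Combining the three theorems gives the rate.

**Corollary 4.** *Fix $a\in(1/2,1)$, let $\lambda=m^a$, and let $m\to\infty$. For either rule, the supremum of $\mathcal E(S_m)$ over normalized datasets with $n\ge m\log m$ is $\Theta(1/\log m)$. In any fixed dimension $d\ge2$, it lies between $\Omega(1/\log^2m)$ and $O(1/\log m)$.*

With this regularization, guaranteeing excess loss $\varepsilon$ takes $e^{\Theta(1/\varepsilon)}$ greedy selections. In expectation, $\mathrm{poly}(1/\varepsilon)$ uniform samples suffice.

**Initialization and small regularization.** In [1] the first point is drawn uniformly. To cover this, pad either construction with $99n$ copies of $(0,0)$. With probability $0.99$ the first point has no effect, and the proofs apply with different constants. To cover all $\lambda\ge\lambda_0$ for a given $\lambda_0\in(0,1)$, multiply features and labels by $\sqrt{\lambda_0}$. This multiplies the lower bounds by $\lambda_0$.

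**Limitations.** Our constants are far from optimized, and the lower bounds are asymptotic. They do not predict behavior on natural data, for a particular neural tangent kernel, or with the pool of 200 candidates used in [1]. They also do not cover algorithms that reweight or remove points.

## 4 Conclusion

For ridge regression in the regime of Corollary 4, greedy bilevel selection with binary weights converges without convexity in the weights, and its worst-case rate is exactly $1/\log m$. Exact marginal gains do not restore a polynomial rate, and neither does restricting the data to the plane. The exponent of the logarithm in fixed dimension remains open.

# Supplementary Material

## A Reduction to an Idealized Loss

Both constructions use $\|x_i\|\le\sqrt2$, $|y_i|\le1$, $\lambda\ge4$ and a comparator of norm at most $2$. Now halve the features, and divide the labels and $\lambda$ by $4$. This preserves the selections, halves $\theta$, and divides the loss by $16$, which yields the normalized statements.

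In both constructions, $L$ is a positive multiple of

$$\tilde L(\theta)+\nu\sum_{(x,y)\in F}(y-x^\top\theta)^2,$$

where $\tilde L$ is a convex quadratic and $F$ is a set of data points. The multiple does not affect the selections, so we drop it when comparing scores. **In Appendices A–C, scores and gains are computed from (1) with $\tilde L$ in place of $L$.** The algorithm itself uses the true loss.

Call a candidate a *witness* if its score is positive and its gain is at least half its score. Let $I^*$ be the score of the selected point.

**Lemma 5.** *Suppose all current residuals lie in $[-1,1]$, and let $\xi=5\nu|F|\,\|H^{-1}\|$. True and idealized scores differ by at most $\xi$, and so do gains. If some witness has score at least $20\xi$, then under either rule every witness has score at most $5I^*$.*

*Proof.* The extra term changes $g$ by at most $\sqrt2\nu|F|$ in norm, so it changes a score by at most $2\nu|F|\|H^{-1}\|$. Adding a point changes each residual by at most $2\|H^{-1}\|\le1/2$. It therefore changes each squared residual by at most $5\|H^{-1}\|$.

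Let $W\ge20\xi$ be the largest witness score. The influence rule gives $I^*\ge W-2\xi$. The exact rule selects a point of gain at least $W/2-2\xi>0$, so (1) gives $I^*\ge W/4-\xi\ge W/5$. ∎

## B Proof of Theorem 1

**Construction.** Let $\eta=1/\lceil C_0\log m\rceil$ for a sufficiently large absolute constant $C_0$. Set $s=10^{-14}\eta^2$ and $\nu=\eta^6$. The dataset is:

| Point | Feature | Label | Copies |
|---|---|---|---|
| bulk | $\sqrt s\,(1,\eta)$ | $2\sqrt s$ | $2m/(\nu s)$ |
| anchor | $(1,0)$ | $1$ | $2m$ |
| pin $p\in\{0,\eta^2,2\eta^2,\dots,1\}$ | $(-p,1)$ | $0$ | $2m$ each |

Write $\theta=(\phi,\psi)$ and $\rho=2-\phi-\eta\psi$. Then $\tilde L=\rho^2$, and $F$ consists of the anchor and the pins, so $|F|\le2\eta^{-2}$. The multiple in Appendix A is $2m/(\nu n)\ge s/2$.

**State and scores.** Suppose that $\alpha$ anchors, some pins and no bulk point have been selected. With sums running over the selected pins, put

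$$D=\lambda+\#\text{pins},\qquad \bar p=\frac1D\sum p,\qquad V=\lambda+\sum p^2-D\bar p^2,\qquad Q=\alpha+V .$$

Selecting the pin $p=\bar p+w$ increases $D$ by $1$, $\bar p$ by $w/(D+1)$, and $V$ by $w^2D/(D+1)$. In particular, $\lambda\le V\le D$.

The solution of $Hz=f$ is

$$z_1=(f_1+\bar pf_2)/Q,\qquad z_2=\bar pz_1+f_2/D.$$

Hence $\phi=\alpha/Q$, $\psi=\bar p\phi$ and $\rho\in[1-\eta,2]$. Since $g=\rho(1,\eta)$, we have $H^{-1}g=U\cdot(1,\bar p+\delta)$, where

$$U=\frac{\rho(1+\eta\bar p)}{Q}\ge\frac1{2Q},\qquad \delta=\frac{\eta Q}{(1+\eta\bar p)D}\in\Big[\frac{\eta Q}{2D},\frac{\eta Q}{D}\Big].$$

The scores are

$$I_{\rm anchor}=\frac VQU,\qquad I_{\text{pin }\bar p+w}=\phi\,w(\delta-w)U,\qquad I_{\rm bulk}=s\rho\big(1+\eta(\bar p+\delta)\big)U.$$

Adding an anchor or pin of score $I>0$ changes $\rho$ to some $\rho'>0$ with $\rho(\rho-\rho')=I/(1+\ell)$. Its gain is $(\rho-\rho')(\rho+\rho')\ge I/2$, so it is a witness.

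**Invariants.** We show by induction that, during the first $m$ steps:

1. No bulk point is selected, and each selected pin has $0<w\le\delta$.
2. $V\ge10^{-12}\eta^2D$.
3. $\eta^2\alpha^3\le8\cdot10^{12}\,VD^2$.

These hold initially. Assume they have held so far.

*The pins are not exhausted.* Invariants 2 and 3 and $V\le D$ give

$$\delta\le\eta(\alpha+D)/D\le3\cdot10^4(\eta V/D)^{1/3}.$$

Each pin therefore increased $V^{1/3}$ by at most $\delta^2/(3V^{2/3})=O((\eta/D)^{2/3})$. Summing gives $V^{1/3}\le\lambda^{1/3}+O(\eta^{2/3}D^{1/3})$, and so

$$\delta=O\big((\eta\lambda/D)^{1/3}+\eta\big).$$

Each pin increased $\bar p$ by at most $\delta/D$. Summing over $D=\lambda,\lambda+1,\dots$ yields $\bar p+\delta=O(\eta^{1/3}+\eta\log m)$, with a constant independent of $\lambda$ and $C_0$. For large $C_0$ we get $\bar p+\delta\le1$.

If $\delta\ge5\eta^2$, some pin has $w\in[0.4\delta,0.6\delta]$. Thus

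$$\delta\ge5\eta^2\ \Longrightarrow\ \text{some pin has score at least }\phi\,\delta^2U/5.\tag{2}$$

If $\alpha\ge D$, then $\phi\ge1/2$ and $\delta\ge\eta\alpha/(2D)\ge5\eta^2$. Thus

$$\alpha\ge D\ \Longrightarrow\ \text{some pin has score at least }\eta^2\alpha^2U/(40D^2).\tag{3}$$

*The bulk point is not selected.* If $Q\le2D$, the anchor has score at least $10^{-12}\eta^2U/2$. Otherwise $\alpha\ge D$, and (3) gives a pin with at least this score. Moreover,

$$\|H^{-1}\|\le\operatorname{tr}H^{-1}\le2/Q+1/D\le8U/\eta,$$

so $\xi\le80\eta^3U$. Lemma 5 applies for large $C_0$ and gives

$$I^*\ge10^{-13}\eta^2U>4sU\ge I_{\rm bulk}.$$

*Selecting a pin preserves the invariants.* Comparison with the anchor gives

$$\frac{\delta^2}{4}\ge\frac{V}{5Q}\ge\frac{10^{-12}\eta^3}{10\,\delta},$$

so $\delta\ge\eta/(2\cdot10^4)\ge5\eta^2$. Comparison with the pin in (2) then gives $w(\delta-w)\ge\delta^2/25$, so $\delta/25\le w\le\delta$. Hence $V$ increases by at least $\frac45(\delta/25)^2\ge10^{-12}\eta^2$, which preserves invariant 2. The right side of invariant 3 only increases.

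*Selecting the anchor preserves the invariants.* Only invariant 3 is affected. If $\alpha<D$, then

$$\eta^2(\alpha+1)^3\le8\eta^2D^3\le8\cdot10^{12}VD^2.$$

If $\alpha\ge D$, comparison with (3) gives $V/\alpha\ge\eta^2\alpha^2/(200D^2)$. Hence $\eta^2(\alpha+1)^3\le1600VD^2$. This completes the induction.

**Excess loss.** At every step, $\tilde L\ge(1-\eta)^2\ge3/4$. At the comparator $(2,0)$, we have $\tilde L=0$, and the extra term is at most $4\nu|F|\le1/4$. The excess loss is thus at least $s/4=\Omega(1/\log^2m)$.

**Random candidates.** The proof only requires the candidates to include a copy of each point of $F$. At least $m$ copies of each remain unselected. With $B$ candidates per step, the probability that some point is ever missed is at most $m|F|e^{-Bm/n}$. This is below $0.01$ for $B\ge C\log^9m$. ∎

## C Proof of Theorem 2

**Construction.** Fix $\kappa=10^{-8}$, $K=10^5$, $R=10^{14}$ and $N=\lceil\log_Rm\rceil+3$. For $1\le j\le N$, let

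$$\Delta_j=\tfrac18\max\{2^{-j},1/N\},\qquad h_j=\Delta_1+\dots+\Delta_j,\qquad \mu_j=R^{-j}\Delta_j^{-2}.$$

Put $h_j=0$ for $j\le0$. For $j\ge1$ we have

$$\tfrac1{16}\le h_j\le\tfrac14,\qquad \Delta_j/2\le\Delta_{j+1}\le\Delta_j,\qquad h_j-h_{j-l}\le(2^l-1)\Delta_j,$$

and $\sum_j\mu_j\le1/2$.

Set $s=10^{-41}/N$ and $\nu=1/(10^6N^2R^N)$. The dataset lies in $\mathbb R^{N+1}$, with basis $e_0,\dots,e_N$:

| Point | Feature | Label | Copies |
|---|---|---|---|
| bulk | $\sqrt s\,e_0$ | $\sqrt s$ | $m/(\nu s)$ |
| $A_j$ | $e_0-e_j$ | $0$ | $m$ |
| $B_j$ | $e_j$ | $h_j$ | $\mu_jm/\nu$ |

All counts are integers and at least $m$, and $n$ is as claimed. With $\theta=(\phi,\psi_1,\dots,\psi_N)$,

$$\tilde L=(1-\phi)^2+\sum_j\mu_j(h_j-\psi_j)^2,\qquad F=\{A_1,\dots,A_N\}.$$

The multiple in Appendix A is $m/(\nu n)\ge s/2$.

For the analysis, define $T_j=\lambda R^j$. For $1\le j\le N$,

$$\frac{\mu_j\Delta_j^2}{\lambda}=\frac1{T_j},\qquad T_{j-1}\Delta_j\ge\frac{\lambda}{16}\Big(\frac R2\Big)^{j-1},\qquad \xi\le\frac{5\nu N}{\lambda}\le\frac{\Delta_j}{10^4T_j}.\tag{4}$$

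**State and scores.** Suppose that $\alpha_j$ copies of $A_j$, $\beta_j$ copies of $B_j$ and no bulk point have been selected. Define

$$D_j=\lambda+\alpha_j+\beta_j,\quad p_j=\frac{\alpha_j}{D_j},\quad q_j=\frac{\lambda h_j}{D_j},\quad \sigma_j=\alpha_j(1-p_j),\quad d_j=h_j-\phi .$$

Also put $\sigma_0=\lambda$, $d_0=-\phi$ and $Q=\sum_{j\ge0}\sigma_j$. For $j\ge1$, the quantity $\sigma_j$ is at most $\alpha_j$ and is nondecreasing in both counts.

The solution of $Hz=f$ is

$$z_0=\Big(f_0+\sum_jp_jf_j\Big)\Big/Q,\qquad z_j=p_jz_0+f_j/D_j.\tag{5}$$

Thus $Q\phi=\sum_j\alpha_j\beta_jh_j/D_j$ and $D_j\psi_j=\alpha_j\phi+\beta_jh_j$, so all coordinates lie in $[0,1/4]$. If $\alpha_j=0$ for all $j>J$, then $\phi\le h_J$, and the inequality is strict when $J\ge1$.

The residuals $a_j=\psi_j-\phi$ of $A_j$ and $b_j=h_j-\psi_j$ of $B_j$ satisfy

$$b_j=p_jd_j+q_j,\qquad a_j=(1-p_j)d_j-q_j,\qquad(\lambda+\beta_j)b_j=\alpha_ja_j+\lambda h_j.\tag{6}$$

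Stationarity in $\phi$ reads

$$\lambda\phi=\sum_{j\ge1}\alpha_ja_j,\qquad\text{where}\quad\sigma_jd_j-\lambda h_j\le\alpha_ja_j\le\sigma_jd_j.\tag{7}$$

Let $U$ be coordinate $0$ of $H^{-1}g$. By (5),

$$U=\frac{1-\phi+\sum_jp_j\mu_jb_j}{Q}\in\Big[\frac1{2Q},\frac2Q\Big].$$

With $\pi_j=p_j+\mu_jb_j/(D_jU)$, the scores are

$$I(A_j)=a_j(1-\pi_j)U,\qquad I(B_j)=b_j\pi_jU,\qquad I_{\rm bulk}=s(1-\phi)U.$$

When a single block is under discussion, we drop its index.

**Lemma 6.** *Suppose $Q\le T_j$ and $d_j>0$.*

*(a) If $q_j\le2d_j/3$, some witness has score at least $\min\{d_j,\Delta_j\}/(72Q)$.*

*(b) If $d_j\ge\Delta_j/2$, some witness has score at least $\Delta_j/(144T_j)$.*

*Proof.* By (1), a point of positive score $I$ is a witness if $r^2\|z\|_\Sigma^2\le I$, where $z=H^{-1}x$ and $\Sigma=\operatorname{diag}(1,\mu_1,\dots,\mu_N)$. For both points of the block, (5) gives $\|z\|_\Sigma^2\le2z_0^2+2\mu/D^2$.

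For $B_j$ we have $b>0$, $z_0=p/Q$ and $b/Q\le U$. Hence

$$b^2\|z\|_\Sigma^2\le\frac2\lambda\Big(bpU+\frac{\mu b^2}{D}\Big)\le I(B_j),$$

so $B_j$ is a witness.

The point $A_j$ is a witness if $a>0$ and $\pi\le1/2$. In that case $a/Q\le U/2$, $a/D\le h/D\le b/\lambda$ and $\mu b/D\le U/2$. These give $a^2\|z\|_\Sigma^2\le2aU/\lambda\le I(A_j)$.

For (a), there are three cases.

- If $p\ge1/6$, then $I(B_j)\ge p^2dU\ge dU/36$.
- If $p<1/6$ and $\pi\le1/2$, then $a\ge d/6$ and $I(A_j)\ge dU/12$.
- If $p<1/6$ and $\pi>1/2$, then $U/3\le\mu b/D\le16\mu b^2/\lambda$. By (4), $b^2\ge\Delta^2TU/48\ge\Delta^2/96$, so $I(B_j)\ge\Delta U/20$.

Since $U\ge1/(2Q)$, this proves (a). Part (b) follows from (a) unless $q>2d/3$. In that case,

$$I(B_j)\ge\frac{\mu q^3}{\lambda h}\ge\frac{\mu d^3}{\lambda}\ge\frac{\Delta}{8T}.\qquad∎$$

**Invariants.** We show that during the first $m$ steps no bulk point is selected, and that there is always a *stage* $J\in\{0,\dots,N-1\}$ such that:

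1. $\alpha_j=0$ and $\psi_j\le h_{J-2}$ for all $j>J$.
2. $\alpha_j\le KT_j$ for all $j\ge1$.
3. $\sigma_j\ge\kappa T_j$ for all $0\le j<J$.

Initially these hold with $J=0$. We first record three consequences.

First, $Q\le2KT_J\le T_{J+1}$ and $d_{J+1}\ge\Delta_{J+1}$. By Lemma 6(b) and (4), Lemma 5 applies and gives

$$I^*\ge\frac{\Delta_{J+1}}{720\,T_{J+1}}.\tag{8}$$

Second, suppose $j\in\{J-1,J\}$, $j\ge1$ and $\phi<h_j$. Then (7) gives

$$\sum_{i\ge j}\sigma_id_i\le\sum_{0\le i<j}KT_i(h_j-h_i)+\frac{\lambda J}4\le3KT_{j-1}\Delta_j.\tag{9}$$

Here the middle sum is at most $2KT_{j-1}\Delta_j$, and $\lambda J/4\le8T_{j-1}\Delta_j$ by (4). Every term on the left is nonnegative.

Third,

$$\phi\ge h_{J-2}.\tag{10}$$

This is trivial for $J\le2$. For larger $J$, its failure would give $d_{J-1}>\Delta_{J-1}$. Then (9) would give $\kappa T_{J-1}\le3KT_{J-2}$, which is false.

We now consider each possible selection. Selecting $B_j$ with $j\le J$ preserves all invariants, so four cases remain.

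**Case 1: the bulk point.** Since $Q\ge\kappa T_{J-1}$, its score is at most

$$\frac{2sR^2}{\kappa T_{J+1}}=\frac{2\cdot10^{-5}}{NT_{J+1}}.$$

As $\Delta_{J+1}\ge1/(8N)$, selecting it would contradict (8).

**Case 2: $A_j$ with $j>J$.** We show that $B_j$ is strictly better under both rules. By (10), $a\le0$. Also $p=0$, $d\ge\Delta$ and $b=q=d+|a|$. Hence

$$I(B_j)-I(A_j)\ge\frac{\mu db}{D}=\frac{\mu db^2}{\lambda h}\ge\frac{4\Delta}{T}>2\xi.$$

For the gains, adding $B_j$ raises $\psi_j$ by $v_B=b/(D+1)$ and changes nothing else. Adding $A_j$ raises $\psi_j$ by some $v_A\in[0,|a|/(D+1)]$. By (5), it moves the other coordinates by a nonpositive multiple of $e_0+\sum_ip_ie_i$. This vector has inner product $QU>0$ with $g$, so by convexity that movement does not decrease $\tilde L$.

The gain of $B_j$ therefore exceeds that of $A_j$ by at least

$$\mu(v_B-v_A)(2b-v_A-v_B)\ge\frac{2\mu dbD}{(D+1)^2}\ge\frac{\mu db}{D}>2\xi.$$

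So $A_j$ is not selected.

**Case 3: $A_j$ with $j\le J$.** Invariant 2 can fail only if $\alpha_j\ge KT_j/2$ before the selection. Assume this is so.

*Suppose $a_j>0$.* By (6), $d_j>0$ and $b_j>0$. By (10), $j\ge J-1$.

We claim that $Q\le T_{j+1}$. This is already known if $j=J$. If $j=J-1$, then $d_J\ge\Delta_j/2$, so (9) gives $\sigma_J\le6KT_{j-1}$. Hence $Q\le2KT_j+6KT_{j-1}\le T_{j+1}$.

Lemma 6(b) for block $j+1$ now yields $I^*\ge\Delta_j/(1440T_{j+1})$. On the other hand, $U\le2/\sigma_j$, together with (7) and (9), gives

$$I(A_j)\le a_j(1-p_j)U\le\frac{2a_j}{\alpha_j}\le\frac{2\sigma_jd_j}{\alpha_j^2}\le\frac{24\Delta_j}{KT_{j+1}}.$$

This is a contradiction.

*Suppose $a_j\le0$.* A positive score requires $\pi_j>1$, hence $b_j>0$. By (6), $\alpha_j|a_j|<\lambda/4$ and $-\alpha_jd_j<\lambda/4$.

If $j\le J-3$, then $-d_j\ge\Delta_{j+1}$ by (10). So $\alpha_j<\lambda/(4\Delta_{j+1})\le4T_j$, a contradiction.

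If $j\ge J-2$, put $\epsilon=\lambda/(T_j\Delta_j)\le16/R$. Then $\lambda\mu_j=\epsilon^2T_j$ and $b_j\le\max\{d_j,0\}+\epsilon\Delta_j$. Moreover,

$$I(A_j)\le\frac{|a_j|\mu_jb_j}{D_j}\le\frac{\lambda\mu_jb_j}{4\alpha_j^2}\le\frac{\epsilon^2b_j}{K^2T_j}.$$

By (10), $b_j\le\epsilon\Delta_j$ when $j=J-2$, and $b_j\le4\Delta_j$ when $j\ge J-1$. In either case,

$$I(A_j)\le\frac{2^{12}\Delta_j}{K^2T_{J+1}}\le\frac{2^{15}\Delta_{J+1}}{K^2T_{J+1}},$$

contradicting (8). Thus invariant 2 is preserved.

**Case 4: $B_j$ with $j>J$.** The invariants persist unless the selection raises $\psi_j$ above $h_{J-2}$. If it does, then beforehand $b_j\le2(h_j-h_{J-2})\le2^{j-J+3}\Delta_j$. Therefore

$$I^*=\frac{\mu_jb_j^3}{\lambda h_j}\le2^{16}\Big(\frac8R\Big)^{j-J-1}\frac{\Delta_{J+1}}{T_{J+1}}.$$

By (8), this forces $j=J+1$. We advance the stage to $J+1$. Invariants 1 and 2 then hold, and it remains to prove that $\sigma_J\ge\kappa T_J$ and $J+1<N$. Both are clear if $J=0$, so let $J\ge1$.

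Suppose that $\sigma_J<\kappa T_J$. Then $Q\le\kappa T_J+2KT_{J-1}\le2\kappa T_J$, so Lemma 6 applies to block $J$. Every witness has score at most

$$5I^*\le3.3\cdot10^5\,\Delta_J/T_{J+1}.\tag{11}$$

Lemma 6(b) thus forces $d_J<\Delta_J/2$. By (7),

$$\sigma_Jd_J\ge\alpha_Ja_J\ge\sum_{0\le i<J}\sigma_i(\phi-h_i)\ge\frac{\sigma_{J-1}\Delta_J}{2}.\tag{12}$$

We also have $\sigma_{J-1}\Delta_J\ge\lambda h_J$. This is an equality for $J=1$, and it follows from invariant 3 and (4) for $J\ge2$. Hence $\alpha_J>0$ and $\alpha_Jq_J\le\lambda h_J\le2\alpha_Ja_J$. It follows that $d_J\ge a_J+q_J\ge3q_J/2$.

Lemma 6(a) and (11) now give

$$\sigma_Jd_J\le\kappa T_J\cdot144\kappa T_J\cdot\frac{3.3\cdot10^5\Delta_J}{T_{J+1}}<\frac{\kappa T_{J-1}\Delta_J}{2}.$$

This contradicts (12) and invariant 3, so $\sigma_J\ge\kappa T_J$. Finally, $m\ge\alpha_J\ge\sigma_J>R^{J-1}$ implies $J+1<N$. The induction is complete.

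**Excess loss.** At every step $\phi\le1/4$, so $\tilde L\ge9/16$. At the comparator $e_0$, both $\tilde L$ and the extra term are at most $1/32$. The excess loss is thus at least $s/4=\Omega(1/\log m)$. ∎

## D Proof of Theorem 3

Scores and gains now refer to the true loss. Let $\theta^\circ$ minimize $L$ on the unit ball. Fix $1\le t<m$, and write $\theta=\theta_{S_t}$, $L_t=L(\theta)$, $E_t=\mathcal E(S_t)$ and $\gamma=(g^\top H^{-1}g)^{1/2}$.

**The average score is large.** The inner objective is nonnegative, and at $\theta^\circ$ it is at most $4t+\lambda$. Hence $\|\theta^\circ-\theta\|_H^2\le4t+\lambda$. Convexity of $L$ in $\theta$ gives

$$E_t\le2g^\top(\theta^\circ-\theta)\le2\gamma\sqrt{4t+\lambda},\qquad\text{so}\qquad\gamma^2\ge\frac{(E_t)_+^2}{16(t+\lambda)}.\tag{13}$$

The scores of all $n$ points sum to $n\gamma^2$. Inner optimality gives $\sum_{i\in S_t}r_ix_i=\lambda\theta$ and $\lambda\|\theta\|^2\le t$. Thus

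$$\sum_{i\in S_t}I_i=\lambda\theta^\top H^{-1}g\le\sqrt t\,\gamma\le\frac{n\gamma^2}{2}+\frac t{2n}.$$

Since $n\ge2t$, the unselected points have average score at least $\gamma^2/2-t/n^2$.

**The influence rule.** We have $\ell_k\le1/\lambda\le1$ and $\|H^{-1}x_k\|_\Sigma\le1/\lambda$. By (1), the selected point has gain at least

$$\frac{\gamma^2}2-\frac{2t}{n^2}-\frac{r_k^2}{(1+\ell_k)\lambda^2}.$$

The quantities $r_k^2/(1+\ell_k)$ are the increments of the inner minimum, which never exceeds $m$. The last terms therefore sum to at most $m/\lambda^2$ over the run.

**The exact rule.** Since $|I_k|\le|r_k|\sqrt{L_t}/\lambda$, every point satisfies

$$M_k\ge2I_k-\frac{2|I_k|}{\lambda}-\frac{r_k^2}{\lambda^2}\ge2I_k-\frac{2r_k^2+L_t}{\lambda^2}.$$

The average of $r_k^2$ over unselected points is at most $2L_t$. The largest gain is thus at least

$$\gamma^2-\frac{2t}{n^2}-\frac{5L_t}{\lambda^2}.$$

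In particular, $L_{t+1}\le(1+5/\lambda^2)L_t+2t/n^2$. From $L_1\le4$ and $\lambda^2\ge m$ we obtain $L_t\le4.25e^5<640$.

**The recursion.** For both rules, (13) now gives

$$E_{t+1}\le E_t-\frac{(E_t)_+^2}{32(t+\lambda)}+\zeta_t,\qquad\zeta_t\ge0,\qquad\sum_{t=1}^{m-1}\zeta_t\le\frac{3200m}{\lambda^2}+\frac{m^2}{n^2}.$$

Let $Z_t=E_t-\sum_{\tau=1}^{t-1}\zeta_\tau$. Since $Z_t\le E_t$, we have $Z_{t+1}\le Z_t-(Z_t)_+^2/(32(t+\lambda))$.

If $Z_m\le0$, the theorem follows. Otherwise all $Z_t$ are positive, and

$$\frac1{Z_{t+1}}-\frac1{Z_t}\ge\frac1{32(t+\lambda)}.$$

Summing gives $1/Z_m\ge\frac1{32}\log\frac{m+\lambda}{1+\lambda}$, which proves the theorem. ∎
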